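# On the resemblance of documents at all shingle sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The resemblance of two documents depends on a shingle size $w$, which the usual sketches fix in advance. We show that this choice can be postponed until the documents are compared.

For documents of fewer than $n$ tokens, let $M=\varepsilon^{-2}\log n$. Using shared randomness, each document can be reduced separately to $M(\log M)^{O(1)}$ bits. With probability $1-1/M$, two such sketches give the resemblance within an additive error $\varepsilon$ for all $w$ at once. For $n^{-0.49}\le\varepsilon\le 1/100$, $\Omega(M)$ bits are necessary.

For a fixed $\varepsilon\le 1/100$, and constant success probability per query, the optimal size is $\Theta(\log n)$ bits if shingles are counted with multiplicity and $\Theta(\log n\log\log n)$ bits if they are not. The lower bounds assume an unrestricted set of tokens.

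## 1 Introduction

Broder [4] measures the similarity of two documents by the overlap between their sets of *shingles*, the substrings of a given length $w$. He shows that $O(\varepsilon^{-2})$ fingerprints per document determine this *resemblance* within $\varepsilon$. He also points out that the choice of $w$ is a compromise: short shingles overlook rearrangements, while long ones exaggerate small changes. The same choice arises when genomes are compared by their $k$-mers [13, 16].

The right size depends on the pair being compared, yet a sketch is made before its partner is known. It is therefore natural to ask for one sketch that serves every $w$. Keeping a separate sample for each $w$ takes space linear in the length of the document.

We prove that about $M=\varepsilon^{-2}\log n$ bits suffice for arbitrary documents of length less than $n$. Up to a factor polylogarithmic in $M$, this is the space that Broder's fingerprints occupy for a single $w$. The sketches use shared randomness and have additive error $\varepsilon$. They work under both of Broder's definitions, with and without multiplicities. They also estimate the containment of $A$ in $B$ at every $w$ for which $A$ has at least $w$ shingles, with an error that grows as the square root of the ratio of the numbers of shingles.

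The size is nearly optimal. For one known $w$, $O(\varepsilon^{-2})$ bits are enough [12]. For an unknown $w$ we show that $\Omega(\varepsilon^{-2}\log n)$ bits are needed when $n^{-0.49}\le\varepsilon\le1/100$ and the set of tokens is unrestricted. For fixed small $\varepsilon$ and constant success probability we find the optimal size up to a constant factor, and it differs between the two definitions. The error has to be additive: deciding whether the resemblance is exactly 1 takes $\Omega(\sqrt n)$ bits.

Several authors have tried to remove the dependence on $w$. The closest work is CMash, by Liu and Koslicki [13], which samples long shingles and truncates them. This introduces a bias that depends on the data. LexicHash [7] looks for long matches without a fixed length, and DandD [3] defines a similarity that does not depend on $w$. Becker et al. [2] keep a sketch for each size in a geometric progression of ratio $1+\Theta(\varepsilon)$, and prove that this approximates the maximum over $w$ of the number of shingles divided by $w$. Such a grid is too coarse for our purpose, because the resemblance can change by a constant when $w$ changes by a factor $1+O(1/\log n)$ (Section 5.2). We know of no earlier sketch of sublinear size with a worst-case guarantee for the resemblance at every $w$.

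Our approach rests on an inequality that lets a document control, by itself, how fast it can lose common shingles with *any* other document as $w$ grows (Section 3). Each document uses it to decide at which sizes, and at which rates, to sample. The two sets of decisions turn out to be compatible (Section 4). Section 5 gives the lower bounds, and Section 6 discusses the computation of the sketch.

## 2 Definitions as a problem on forests

A document is a string of fewer than $n$ tokens from a countably infinite ordered set. We assume that $n\ge4$ is a power of two. Logarithms are binary, positions are numbered from 0, and $\#$ is a symbol that is not a token. We write $\mathrm{occ}_A(z)$ for the number of occurrences of $z$ in $A$, and give the empty string $|A|$ occurrences.

In the *bag version* (Broder's option A),
$$S(A,w)=\{(z,i): |z|=w,\ 1\le i\le \mathrm{occ}_A(z)\}.$$
In the *set version* (option B) only the label $i=1$ is kept. Statements apply to both versions unless we say otherwise. Put
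$$d_w(A)=|S(A,w)|,\qquad I_w=|S(A,w)\cap S(B,w)|.$$
The resemblance, and the containment of $A$ in $B$, are
$$r_w(A,B)=\frac{I_w}{d_w(A)+d_w(B)-I_w},\qquad c_w(A,B)=\frac{I_w}{d_w(A)}.$$
Queries satisfy $1\le w\le\min(|A|,|B|)$, since $I_w=0$ beyond this range.

A *sketching scheme* maps each document to a bit string, using random bits shared by all documents. The decoder sees two sketches, the random bits, and $w$. Sizes are worst-case sizes.

The sets for different sizes form a forest. For $x<y$, the *children* at size $y$ of $(z,i)\in S(A,x)$ are the elements $(z',i)\in S(A,y)$ such that $z$ is a prefix of $z'$. Every element of $S(A,y)$ has exactly one parent in $S(A,x)$. An element of $S(A,x)\cap S(B,x)$ is *lost* between $x$ and $y$ if it has no child common to $A$ and $B$. For instance, for

$$A=(\texttt{to,be,or,not,to,be}),\qquad B=(\texttt{to,be,and,not,to,be}),$$

the shingle $(\texttt{to,be})$ is lost between sizes 2 and 3, and $(\texttt{not,to})$ is not.

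We omit the argument $A$ when it is clear. If $k(\zeta)$ is the number of children of $\zeta$ at size $y$, let
$$b(x,y)=\sum_{\zeta\in S(A,x)}\max(k(\zeta)-1,0),\qquad b_v=b(v,v+1).$$
As in any forest, $b(x,y)\le\sum_{v=x}^{y-1}b_v$. Finally let
$$N_v=d_v+2v,\qquad g_v=b_v+2,\qquad G(x,y)=\sum_{v=x}^{y-1}g_v .$$
Since $-1\le d_{v+1}-d_v\le b_v$, the sequence $N_v$ is increasing, and
$$N_y-N_x\le G(x,y). \tag{1}$$

## 3 How common shingles are gained and lost

### 3.1 A clock for one document

We measure the speed at which the forest changes at size $v\ge 1$ by
$$\mu_v=\frac1v+\frac{g_v}{N_{v+1}} .$$
The total change is small, and a fast change cannot stop suddenly.

**Lemma 1**

*(a) We have $\mu_v\le2$ and $\sum_{v\le 2n}\mu_v=O(\log n)$.*

*(b) In the bag version, $b_v$ and $\mu_v$ are nonincreasing.*

*(c) If $L\ge1$ is an integer and $\sum_{u=v+1}^{v+L-1}\mu_u\le 1/4$, then $\mu_v\le 4(\log n)/L$.*

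**Proof:** For every string $z$ fix a token $\pi(z)$ that maximizes $\mathrm{occ}_A(z\,\pi(z))$. We regard it as a prediction of the token that follows $z$. Then
$$\sigma\ne\pi(z)\quad\Longrightarrow\quad \mathrm{occ}_A(z\sigma)\le \mathrm{occ}_A(z)/2. \tag{2}$$

In the bag version,
$$b_v=\sum_{|z|=v}\ \sum_{\sigma\neq\pi(z)}\mathrm{occ}_A(z\sigma).$$
This is the number of errors made on $A$ by the best predictor that sees $v$ preceding tokens. A longer context cannot increase this number, which proves (b). By (2), a fixed starting position of the context gives an error for at most $\log n$ values of $v$. Hence $\sum_v b_v\le|A|\log n$. As $N_v\ge\max(|A|,2v)$, the sum in (a) is $O(\log n)$.

In the set version at most one shingle of size $v$ has no child at size $v+1$. Thus $g_v\le2(N_{v+1}-N_v)$, and the sum in (a) is again $O(\log n)$. In both versions $g_v\le N_{v+1}$, so $\mu_v\le2$.

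For (c) we first show that
$$L\,b_v\le N_{v+L}\log n\qquad(1\le L\le v). \tag{3}$$
For bags this follows from $v\,b_v\le|A|\log n$.

For sets we adapt a charging argument of Kempa and Kociumaka [11]. Consider the triples $(z,\sigma,k)$ in which $|z|=v$, the string $z\sigma$ occurs in $A$, $0\le k<L$, and $\sigma$ is not the prediction from the last $k$ tokens of $z$. There are at least $Lb_v$ such triples. For each one, choose an occurrence of $z\sigma$ in $\#^LA\#^L$, and let $W$ be the substring of length $v+L$ that starts $k$ positions earlier. The pair $(W,k)$ determines the triple, and there are at most $d_{v+L}+2L\le N_{v+L}$ distinct strings $W$.

Fix $W$, and let $W_k$ consist of the $k$ symbols that follow its first $v$ symbols. The numbers $\mathrm{occ}_A(W_k)$ are nonincreasing in $k$. If $(W,k)$ comes from a triple, then (2) gives $1\le\mathrm{occ}_A(W_{k+1})\le\mathrm{occ}_A(W_k)/2$. This happens for at most $\log n$ values of $k$, which proves (3).

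The hypothesis of (c) implies $(L-1)/(v+L-1)\le1/4$, so $L\le v$. Together with (1) it also gives $N_{v+L}-N_{v+1}\le N_{v+L}/4$. Therefore (3) yields
$$\mu_v\le \frac2L+\frac{4\log n}{3L}\le\frac{4\log n}{L}.\qquad\Box$$

### 3.2 Epochs

A *dyadic interval* is a set of integers $[a,a+L)\subseteq[0,n)$, where $L$ is a power of two that divides $a$. Fix a power of two $\gamma\le1/4$. The interval is *calm* if
$$a>2L\qquad\text{and}\qquad\sum_{v=a-2L}^{a+2L-1}\mu_v\le\gamma .$$
The *epochs* of $A$ are the maximal dyadic intervals that are calm or are singletons, with $\{0\}$ excluded. They partition $[1,n)$. Together with $\{0\}$ they are the leaves of a full binary tree, so they can be described with $O(1)$ bits each.

For a calm interval, $G(a-2L,a+2L)\le\gamma N_{a+2L}$. By (1) and Lemma 1(c),
$$N_{a+2L}\le\tfrac43N_a,\qquad G(a-2L,a+2L)\le2\gamma N_a, \tag{4}$$
$$g_v\le 6N_a(\log n)/L\qquad(a-2L\le v<a+L). \tag{5}$$

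**Lemma 2** *For fixed $\gamma$, a document has $O(\log n)$ epochs in the bag version and $O(\log n\log\log n)$ epochs in the set version.*

**Proof:** Let $\theta$ be the continuous function with $\theta(1)=0$ and slope $\mu_v$ on $[v,v+1]$. Define $\tau_i$ by $\theta(\tau_i)=i\gamma/2$. Call $[\tau_i,\tau_{i+1}]$ *block* $i$, and let $\ell_i$ be its length. By Lemma 1(a), $O(\log n)$ blocks meet $[1,2n]$. Since $1/v\le\mu_v\le2$, their lengths lie between $\gamma/4$ and $2n$.

We first bound $V=\sum_i|\log(\ell_{i+1}/\ell_i)|$, taken over consecutive pairs of these blocks. For bags the lengths are nondecreasing, so $V=O(\log n)$.

For sets, choose an interval $[v,v+1]$ that meets the interior of block $i$ and has $\mu_v\ge\gamma/(2\ell_i)$. Put $L=\lfloor\tau_{i+2}\rfloor-v$, so that $L>\ell_{i+1}-1$. If $L\ge1$, then $\theta(v+L)-\theta(v+1)\le\gamma$, and Lemma 1(c) gives $L\le8\ell_i(\log n)/\gamma$. In either case $\ell_{i+1}=O(\ell_i\log n)$. So each increase of $\log\ell_i$ is $O(\log\log n)$. The total decrease exceeds the total increase by $O(\log n)$ at most. Hence $V=O(\log n\log\log n)$.

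Now we count the epochs $[a,a+L)$. Only $O(\log n)$ of them have some $\tau_i$ in $[a,a+L]$, and only $O(\log n)$ have $a\le5L$. Any other epoch lies inside a block $i$, so $L\le\ell_i$. Its dyadic parent is not calm, so $\theta$ increases by more than $\gamma$ on an interval of length $8L$ that contains the epoch and lies in $[1,2n]$. That interval contains a whole block, and hence contains one of the blocks $i-1,i,i+1$.

It follows that the epoch is within distance $8L$ of an end of block $i$, and that $8L$ is at least the length of one of these three blocks. For given $i$ and $L$ there are $O(1)$ such epochs. Summing over the possible powers of two $L$, and then over $i$, gives $O(\log n+V)$. $\Box$

### 3.3 Safe elements

The epochs of $A$ say nothing about $B$, whose forest may change quickly where that of $A$ is calm. The next lemma is the main tool. It shows that $B$ must spend many shingles of its own in order to diverge from a typical shingle of $A$.

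**Lemma 3** *Let $x,t,T$ be positive integers with $2t\le T<x/2$. There is a set of* safe *elements of $S(A,x)$, depending only on $A,x,t,T$, such that:*

- *at most $2G(x-2T,x)$ elements of $S(A,x)$ are not safe;*
- *for every document $B$, at most $2(t/T)\,N_x(B)$ safe elements are lost between $x$ and $x+t$.*

**Proof:** *Set version.* Let $z^-$ be the suffix of $z$ of length $x-T$. Call $z$ safe if every occurrence of $z^-$ in $A$ is the end of an occurrence of $z$.

Group the shingles $z$ by $z^-$. There are at least $d_{x-T}-T$ groups, so at most $2(d_x-d_{x-T}+T)$ shingles lie in groups with more than one member. If $z$ is alone in its group and is not safe, then $z^-$ starts at one of the first $T$ positions of $A$. The number of unsafe shingles is thus at most
$$2(d_x-d_{x-T})+3T\le2(N_x-N_{x-T}),$$
and (1) gives the first claim.

Let $z$ be safe and lost. Fix an occurrence of $z$ in $B\#^T$, and let $e$ be the $t$ symbols that follow it. Since $z$ is lost, $ze$ does not occur in $A$. Since $z$ is safe, neither does $z^-e$.

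For each $s$ with $t\le s\le T$, let $W$ be the substring of length $x$ that starts $s$ positions after the start of this occurrence. The prefix of $W$ of length $x-s$ is a suffix of $z$, so it occurs in $A$. The prefix of length $x-s+t$ ends with $z^-e$, so it does not. Thus the longest prefix of $W$ that occurs in $A$ has length in $[x-s,\,x-s+t)$.

Consequently a given string $W$ arises for at most $t$ values of $s$. The pair $(W,s)$ determines $z^-$, and hence the safe shingle $z$. There are at most $d_x(B)+T\le N_x(B)$ distinct strings $W$. So the number of safe lost shingles is at most $tN_x(B)/(T-t+1)\le2(t/T)N_x(B)$.

*Bag version.* Call a position of a string a *surprise* if it has at least $x-T$ predecessors and its symbol is not the one that $\pi$ predicts from the last $x-T$ of them. We use the predictor of $A$ for all strings. For $z$ of length $x$, let $e(z)$ be the continuation of length $t$ that creates no further surprise. Call $(z,i)$ safe if $z$ has no surprise and $i\le\mathrm{occ}_A(z\,e(z))$.

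The number of safe elements equals the number of windows of length $x+t$ in $A$ that, as strings, have no surprise. The document $A$ has $b_{x-T}$ surprises, and each spoils at most $T+t$ windows. So at most $t+(T+t)b_{x-T}$ elements are unsafe. By Lemma 1(b), this is at most $2G(x-2T,x)$.

If $(z,i)$ is safe and lost, then $\mathrm{occ}_B(z\,e(z))<i\le\mathrm{occ}_B(z)$. It therefore suffices to count the windows $z$ of length $x$ in $B$ that have no surprise and are not followed by $e(z)$. Charge such a window to the first surprise after it in $B\#$, which comes within $t$ positions. Each surprise is charged at most $t$ times. A charged surprise is preceded by $T$ positions that are not surprises, and it lies among the last $d_x(B)$ positions of $B\#$. Hence at most $d_x(B)/T+1$ surprises are charged, and the count is at most $(t/T)N_x(B)$. $\Box$

The increase $I_{x+t}-I_x$ is at most $b(x,x+t)$, and the decrease is at most the number of lost elements. So for $2t\le T<x/2$,
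$$|I_{x+t}-I_x|\le 2G(x-2T,x+t)+2(t/T)N_x(B), \tag{6}$$
where $G$ refers to $A$ alone.

## 4 Estimating the resemblance at every size

**Theorem 1** *Let $0<\varepsilon\le1/2$ and $M=\varepsilon^{-2}\log n$. In either version there is a sketching scheme of size $O(M\log^8M)$ bits with the following property. For any $A$ and $B$, with probability at least $1-1/M$, for all $w$ simultaneously:*

- *the decoder returns $r_w(A,B)$ within $\varepsilon$;*
- *if $d_w(A)\ge w$, it returns $c_w(A,B)$ within $\varepsilon\sqrt{1+d_w(B)/d_w(A)}$.*

**Theorem 2** *For every fixed $\varepsilon>0$ there is a scheme that, for any $A$, $B$ and $w$, returns $r_w(A,B)$ within $\varepsilon$ with probability at least $2/3$. Its size is $O(\log n)$ bits in the bag version and $O(\log n\log\log n)$ bits in the set version.*

Sections 4.2 and 4.3 estimate $I_w$ with an error that is small compared with $N_w=d_w+2w$. This is enough unless both documents have far fewer than $w$ shingles, a case treated in Section 4.4. Section 4.5 completes both proofs.

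### 4.1 Sampling

Let $h$ be a shared hash function with pairwise independent values, uniform in $[0,1)$. A document $A$ samples an element $\zeta$ *at rate* $p_A(\zeta)$ by keeping it when $h(\zeta)<p_A(\zeta)$. Let $Z$ be a set of common elements whose members the decoder can recognize among those kept by both documents. The sum of $1/\min(1,p_A(\zeta),p_B(\zeta))$ over the members of $Z$ kept by both is an unbiased estimate of $|Z|$. Its variance is at most
$$\sum_{\zeta\in Z}\left(\frac1{p_A(\zeta)}+\frac1{p_B(\zeta)}\right). \tag{7}$$

Let $K$ be a power of two, and let $\bar N_x$ be $N_x$ rounded up to a power of two. The *sample record* at size $x$ is a sample of $S(A,x)$ at rate $K/\bar N_x(A)$. By (7), two sample records estimate $I_x$ with variance at most $4N_x(A)N_x(B)/K$.

Elements are stored as fingerprints, computed by an independent hash function. If each document stores at most $Q\ge2$ elements, then $O(\log Q)$ bits per fingerprint avoid all collisions with probability $0.99$.

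### 4.2 Fixed accuracy

**Lemma 4** *For fixed $\varepsilon\le 1/2$, sketches of the size stated in Theorem 2 give, for any one $w$, an estimate of $I_w$ within $\varepsilon\max(N_w(A),N_w(B))$ with probability at least $0.95$.*

**Proof:** Take $\gamma\le\varepsilon/12$ and $K=\Theta(\varepsilon^{-2})$. In an epoch of length $L$, store a sample record at each size divisible by $\max(1,\gamma L)$. Discard any record with more than $100K$ elements. A query will use one record of each document, so the fingerprints have $O(1)$ bits. The exponents $\log\bar N_x$ are nondecreasing, and we store their differences in unary. Lemma 2 gives the size.

Given $w$, consider the epochs of $A$ and $B$ that contain it. Suppose that the epoch of $A$ is at least as long as that of $B$, and let $L$ be its length. Round $w$ down to a multiple $x$ of $\Delta=\max(1,\gamma L)$. Then $A$ has a record at $x$, and so does $B$. Indeed, if the epoch of $B$ is longer than $\Delta$, it contains $x$ and its own spacing divides $\Delta$. Otherwise $[x,x+\Delta)$ is a union of epochs of $B$, one of which begins at $x$.

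If $x<w$, apply (6) with $t=w-x<\gamma L$ and $T=L$. By (4),
$$|I_w-I_x|\le6\gamma\max(N_w(A),N_w(B)).$$
We estimate $I_x$ from the two records and apply Chebyshev's inequality. $\Box$

### 4.3 Arbitrary accuracy

For small $\varepsilon$ we cannot afford so many sample records. We keep one per epoch, and reach the other sizes by estimating differences.

**Lemma 5** *Sketches of $O(M\log^8M)$ bits give, with probability at least $1-1/(4M)$, estimates of all the numbers $I_w$ within $2\varepsilon\sqrt{N_w(A)N_w(B)}$.*

**Proof:** Take $\gamma=1/4$. Let $H$ be the least power of 4 with $\sqrt H\ge38M$. Put $J=\log H=\Theta(\log M)$, and take $K=\Theta(J^3/\varepsilon^2)$ with a large enough constant.

*The records.* A dyadic interval $[x,x+2t)$ with $x\ge1$ defines a *step* from $x$ to $y=x+t$. Call an element of $S(A,x)$ *branching* if it has at least two children at size $y$. Put $p=K/\bar N_y(A)$. The *step record* has three lists:

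1. the branching elements, sampled at rate $p$;
2. the children of branching elements, sampled at rate $p$;
3. the elements $\zeta\in S(A,x)$, sampled at rate $p\,\rho(\zeta)$, each stored with all its children.

A document stores its epochs, a sample record at the start of each epoch, and step records for two kinds of interval.

- For an interval that strictly contains an epoch, it uses $\rho=1$.
- For an interval inside an epoch of length $L$, with $t\ge L/H$, it uses $\rho(\zeta)=t/T(\zeta)$. Here $T(\zeta)$ is the largest power of two $T\in[2t,L]$ for which $\zeta$ is safe in Lemma 3, and $T(\zeta)=t$ if there is none.

In the second case the epoch is calm, so the condition $T<x/2$ of Lemma 3 holds.

*The size.* The expected number of elements in a step record is at most
$$p\Big(4b(x,y)+2\sum_\zeta\rho(\zeta)\Big).$$
This is $O(K)$ for an interval of the first kind, and there are no more of these than there are epochs.

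Now fix a calm epoch $[a,a+L)$ and a value of $t$. If $T(\zeta)<L$, then $\zeta$ is unsafe for $T=2T(\zeta)$. So Lemma 3 gives
$$\sum_\zeta\rho(\zeta)\le\frac tL\,d_x+\sum_T\frac{4t}T\,G(x-2T,x),$$
where $T$ takes at most $J$ values. Sum this over the $L/(2t)$ values of $x$. Each $g_v$ appears in at most $T/t$ of the terms $G(x-2T,x)$, so by (4) the sum is $O(JN_a)$. The terms $b(x,y)$ add up to $O(N_a)$.

Since $p\le K/N_a$ and $t$ takes at most $J$ values, an epoch contributes $O(KJ^2)$ elements in expectation. By Lemma 2 there are $O(J\log n)$ epochs, so the expected total is $O(MJ^6)$. We discard the sketch if it exceeds this bound by a factor of 100. Each stored element carries its fingerprint, its rate, and the name of its list, in $O(J)$ bits. Empty lists take no space. The size is thus $O(MJ^7)$ bits.

*One step.* Suppose both documents have a record for the step from $x$ to $y$. Let $Z_1$ be the set of elements that are branching in both documents, and $Z_2$ the set of their common children. Let $Z_3$ be the set of lost elements outside $Z_1$. A common element outside $Z_1$ has at most one common child, so
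$$I_y-I_x=|Z_2|-|Z_1|-|Z_3|.$$
Lists 1 and 2 estimate $|Z_1|$ and $|Z_2|$, each with variance at most $4N_y(A)N_y(B)/K$.

For an element kept by both documents in list 3, the stored children tell whether it is in $Z_3$. Group the lost elements by their value of $T(\zeta)$ in $A$. Those with $\rho_A=1$ number at most $d_x(B)$, and Lemma 3 applies to every other group. Hence
$$\sum_{\zeta\in Z_3}\frac1{\rho_A(\zeta)}\le d_x(B)+\sum_T\frac Tt\cdot\frac{2t}TN_x(B)\le(2J+1)N_x(B).$$
The same holds with $A$ and $B$ exchanged. By (7), the estimate of $|Z_3|$ has variance $O(JN_y(A)N_y(B)/K)$.

*A query.* Let $E=[a,a+L)$ be the longer of the two epochs that contain $w$, and suppose that it belongs to $A$. It is a union of epochs of $B$, so both documents have a sample record at $a$.

Starting from $a$, add in decreasing order those powers of two $t\ge L/H$ that occur in the binary expansion of $w-a$. This takes at most $J$ steps and ends at a size $w'$ with $0\le w-w'<L/H$. The interval of each step contains $w$ and lies in $E$, so $A$ has a record for it. The interval either strictly contains the epoch of $B$ at $w$, or lies inside that epoch, whose length is at most $L$. So $B$ has a record for it too.

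We add the estimate of $I_a$ and the estimates for the steps. The result is an unbiased estimate of $I_{w'}$. Standard deviations are subadditive, and all sizes used are at most $w$, so its standard deviation is
$$O\Big(J^{3/2}\sqrt{N_w(A)N_w(B)/K}\Big)\le\frac{\varepsilon}{10}\sqrt{N_w(A)N_w(B)}.$$

If $w'<w$, apply (6) at $x=w'$, with $t=w-w'$ and $T=t\sqrt H<L/\sqrt H$. By (5),
$$|I_w-I_{w'}|\le\frac{38\log n}{\sqrt H}\max(N_w(A),N_w(B))\le\varepsilon^2\max(N_w(A),N_w(B)).$$
The same difference is at most $\min(N_w(A),N_w(B))$. It is therefore at most the geometric mean of the two bounds, which is $\varepsilon\sqrt{N_w(A)N_w(B)}$.

*All sizes.* The estimate depends only on $w'$, and its standard deviation obeys the bound above with $w'$ in place of $w$. Allowing for discarded sketches and collisions, it is within $\varepsilon\sqrt{N_{w'}(A)N_{w'}(B)}$ of $I_{w'}$ with probability at least $0.96$. There are at most $H$ values of $w'$ for each epoch $E$, hence $M^{O(1)}$ in all. We keep $O(\log M)$ independent copies of the sketch and take medians. $\Box$

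### 4.4 Documents with few shingles

Put $D=\max(d_w(A),d_w(B))$. When $D$ is much smaller than $w$, each document is either barely longer than $w$ or almost periodic, and we can align the two directly.

**Lemma 6** *There are sketches of $O(\varepsilon^{-1}\log(1/\varepsilon)\log n)$ bits that, for any one $w$ with $D\le w/100$, give $d_w(A)$ and $d_w(B)$ exactly, and give $I_w$ within $3\varepsilon D$ with probability at least $0.95$. With $O(\log M)$ independent copies, this holds for all such $w$ together with probability at least $1-1/(4M)$.*

**Proof:** We use the theorem of Fine and Wilf [5]: a string with periods $p$ and $q$, and length at least $p+q$, has period $\gcd(p,q)$.

*Cores.* A *core* of $A$ is a stretch $P$ of at least $3|A|/4$ consecutive tokens that has least period $p\le|A|/4$ and cannot be extended with this period. Two cores overlap in at least $|A|/2$ positions, so by Fine and Wilf they coincide. The *root* of the core is the least rotation of its first $p$ tokens. The *phase* of a position in the core is its offset in the root.

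Call $A$ *short* if $d_w(A)=|A|-w+1$, and *long* otherwise. A short document has length at most $1.01w$.

A long document can be written $A=uPv$, where $P$ is its core and $p,|u|,|v|\le D$. To see this, note that two of its first $d_w(A)+1$ windows of length $w$ are equal. They span a stretch of least period $p\le D$, which we extend maximally to $P$. Then $|u|\le D$. The windows that end at the first $\min(|v|,w-p)$ tokens of $v$ are distinct, because they first violate the period at different places. As $w-p>D$, we get $|v|\le D$.

*The sketch.* It contains $|A|$. If there is a core, it also contains its position, length, period and starting phase, and a fingerprint of its root.

For each of the $O(1)$ numbers $m=\lceil1.1^i\rceil$ in $[|A|/2,|A|]$, we sample the distinct substrings of length $m$ at rate $C/m$, where $C$ is a large constant. We call them *anchors*, and store a fingerprint and the first position of each. Their expected number is $O(1)$, and we give up if it exceeds a large constant.

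The core and each anchor give a factorization $A=uPv$. For each power of two $\Delta\le n$, we store fingerprints of the prefixes of $v$ whose length $k$ satisfies
$$\Delta\mid k,\qquad\min(k,|v|-k)\le3\Delta/\varepsilon.$$
We do the same for the suffixes of $u$. A query uses one value of $\Delta$ and compares $O(1/\varepsilon)$ fingerprints, so each needs $O(\log(1/\varepsilon))$ bits. Assume below that these comparisons are correct.

Given $A=uPv$ and $B=u'P'v'$, let $\lambda$ be the length of the longest common suffix of $u$ and $u'$. Let $\lambda'$ be the length of the longest common prefix of $v$ and $v'$. Take the largest power of two $\Delta\le\max(1,\varepsilon D)$. The longest matching stored suffix for this $\Delta$ gives a number $\hat\lambda\le\lambda$, and
$$\lambda-\hat\lambda\le\varepsilon D\quad\text{if}\quad\lambda\le D\ \text{ or }\ \max(|u|,|u'|)-\lambda\le D. \tag{8}$$
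Indeed, in these cases both sketches store the suffix of length $\Delta\lfloor\lambda/\Delta\rfloor$. We obtain $\hat\lambda'$ in the same way.

*Case 1: both documents have cores, with the same root.* Then $p\le0.26w$, and every window of length $w$ meets the core of its document in at least $0.74w$ positions. In a common shingle, the parts that come from the two cores are maximal stretches of period $p$ that overlap in more than $p$ positions. So they coincide. The common shingles are therefore of three kinds.

- Those inside the cores. Each is determined by its phase, so their number, with or without multiplicity, follows from the stored integers.
- Those that start $i\ge1$ tokens before the cores. There is one for $i$ exactly when the cores start in the same phase, $i\le\lambda$, and either $w-i\le\min(|P|,|P'|)$, or $|P|=|P'|$ and $w-i-|P|\le\lambda'$.
- Those that start inside the cores and end $i\ge1$ tokens after them. There is one for $i$ exactly when the cores end in the same phase, $i\le\lambda'$, and $w-i\le\min(|P|,|P'|)$.

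Thus $I_w=F(\lambda,\lambda')$ for a nonnegative function $F$ known to the decoder. It is nondecreasing, with increments at most 1 in $\lambda$ and at most 2 in $\lambda'$.

Applied to the pair $(A,A)$, this formula gives $d_w(A)=F(|u|,|v|)$ whenever $A$ has a core. A document without a core is short. So in all cases the decoder knows $d_w(A)$, $d_w(B)$, and hence $\Delta$.

The decoder returns $F(\hat\lambda,\hat\lambda')$. If $I_w=0$, this is correct by monotonicity. If one document is long, then $\lambda,\lambda'\le D$. If both are short and $I_w>0$, then a common shingle starts within the first $D$ positions of each document and is aligned with both cores. This gives $\max(|u|,|u'|)-\lambda\le D$, and the same holds on the right. By (8), the error is at most $3\varepsilon D$.

*Case 2: otherwise.* As $w\ge100$, we can choose $m=\lceil1.1^i\rceil$ in $[0.8w,0.9w]$. The decoder returns the maximum of 0 and of $\hat\lambda+m+\hat\lambda'-w+1$ over all pairs of equal anchors of length $m$. This is 0 if $I_w=0$, so suppose that $I_w>0$.

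No common shingle contains a stretch of length at least $0.8w$ with least period at most $w/4$. In a short document such a stretch would extend to the core. In a long one it would have the same root as the core, by Fine and Wilf. Either way we would be in Case 1.

Every shingle of a long document contains such a stretch, so both documents are short. Moreover, a substring of length $m$ of a common shingle occurs only once in each document, since a second occurrence would give it a period at most $0.21w$. In particular each common shingle occurs only once in each document. So every value in the maximum is at most $I_w$.

The substrings of length $m$ that start in $A$ at a position in $[m/50,m/10]$ lie in every window of length $w$ of $A$. They are therefore distinct, and each occurs exactly once in $B$. There are at least $m/20$ of them, so by Chebyshev's inequality one is an anchor with probability at least $0.99$. All common shingles are aligned with this anchor, which gives $I_w=\lambda+m+\lambda'-w+1$. The second condition of (8) holds on both sides, so the error is at most $2\varepsilon D$.

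Finally, the events used are that neither document gives up, that the compared fingerprints do not collide, and that the indicated range contains an anchor. They depend on $w$ only through $(m,\Delta)$, which takes $O(\log^2n)$ values. Medians of $O(\log M)$ copies are therefore accurate for all $w$ together. $\Box$

### 4.5 Proof of Theorems 1 and 2

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. For Theorem 1 we store the sketches of Lemmas 5 and 6 with accuracy $\delta$. For Theorem 2 we use Lemma 4 and a single copy from Lemma 6.

Apply Lemma 5 or Lemma 4 to the pairs $(A,B)$, $(A,A)$ and $(B,B)$. This gives $I_w$, $d_w(A)$ and $d_w(B)$ within $2\delta(D+2w)$. If both estimated counts $d_w$ are at most $w/200$, then $D\le w/100$, and we use Lemma 6 instead. Otherwise $D\ge w/400$. In both cases we know the three numbers within $O(\delta D)$. The denominator of $r_w$ is at least $D$, so we obtain $r_w$ within $O(\delta)\le\varepsilon$. A union bound gives the stated probabilities.

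If $d_w(A)\ge w$, then $N_w(A)\le3d_w(A)$ and $N_w(B)\le d_w(B)+2d_w(A)$. The ratio of the estimates of $I_w$ and $d_w(A)$ from Lemma 5 is then within $O\big(\delta\sqrt{1+d_w(B)/d_w(A)}\big)$ of $c_w(A,B)$. $\Box$

## 5 The size of the sketch

**Theorem 3** *Consider schemes that, for any one choice of $A$, $B$ and $w$, succeed with probability at least $2/3$.*

*(a) In either version, estimating $r_w$ within $\varepsilon$, where $n^{-1/2}\le\varepsilon\le1/100$, requires $\Omega(\varepsilon^{-2}\log(2\varepsilon^2n))$ bits.*

*(b) In the set version, estimating $r_w$ within $1/5$ requires $\Omega(\log n\log\log n)$ bits.*

*(c) In either version, deciding whether $r_w=1$ requires $\Omega(\sqrt n)$ bits.*

*The three bounds use $O(\varepsilon^{-2})$, $O(\log n)$ and $O(1)$ distinct tokens, respectively.*

Thus Theorem 1 is optimal up to the factor $\log^8M$ for $n^{-0.49}\le\varepsilon\le1/100$, and Theorem 2 is optimal for every fixed $\varepsilon\le1/100$. Part (c) applies to any multiplicative approximation of the distance $1-r_w$.

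The proofs are reductions from *augmented indexing*. Alice has a string of $s$ bits. Bob has an index and all the bits before it, and must find the bit at that index from one message. With shared randomness and success probability $0.6$, the message needs $\Omega(s)$ bits [1, 14]. In each reduction Alice sends the sketch of a document $A$, and Bob chooses $B$ and $w$.

### 5.1 Proof of part (a)

Given bits $\beta_1,\dots,\beta_m$, let $U_0$ be empty and
$$U_j=U_{j-1}\,\beta_j\,U_{j-1}\,2\,U_{j-1}\,\beta_j\,U_{j-1}.$$
A *track* is the string $U_m\,0\,U_m\,1\,U_m\,2\,U_m$, of length $4^{m+1}-1$.

Fix $j\geq 1$ and $w=4^j$. The track consists of copies of $U_j$ separated by single tokens, which we call *joints*. Each of $0,1,2$ occurs as a joint, and exactly a third of the joints are 2. Every window of length $w$ contains one joint, and the windows that contain a joint $\sigma$ are the rotations of $U_j\sigma$.

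A string whose length is a power of two, and which has an odd number of 2's, has distinct rotations. This applies to $U_j0$ and $U_j1$, while $U_j2$ is the square of such a string. Different joints give different token counts. So the track has $5w/2$ distinct shingles.

Suppose Bob knows $\beta_1,\dots,\beta_{j-1}$ and has a guess $\beta'$ for $\beta_j$. He forms the corresponding string $U'_j$, and builds a track of the same length from copies of $U'_j$, with all joints equal to 2. It has $w/2$ distinct shingles. Token counts show that a rotation of $U'_j2$ can equal a rotation of $U_j\sigma$ only if $\beta'=\beta_j$ and $\sigma=2$. So the two tracks have no common element if the guess is wrong. If it is right, they have exactly $\kappa$ common elements, where $\kappa=w/2$ for sets and $\kappa=(4^{m+1}-w)/3$ for bags.

Each player concatenates $k$ tracks, the $i$-th over its own copy of $\{0,1,2\}$. Consecutive tracks are separated by a token used nowhere else in either document. Then $I_w=\kappa X$, where $X$ is the number of right guesses. The number $\Sigma=d_w(A)+d_w(B)$ does not depend on the bits, and is at most $10k\kappa$. Since $I_w=\Sigma r_w/(1+r_w)$, Bob learns $X$ within $10\varepsilon k$.

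We choose the bits as in [8]. Let $\ell$ be the largest odd integer below $\varepsilon^{-2}/6400$. Put $k=400\ell$ and $m=\lfloor\log_4(n/k)\rfloor-1$. Alice splits an input of $m\ell$ bits into vectors $\alpha^1,\dots,\alpha^m\in\{\pm1\}^\ell$. The players share independent uniform vectors $R^{j,i}\in\{\pm1\}^\ell$. In track $i$, Alice sets $\beta_j=1$ if $\langle R^{j,i},\alpha^j\rangle>0$, and $\beta_j=0$ otherwise.

To find $\alpha^j_q$, Bob computes the earlier bits of every track, and guesses $\beta'=1$ in track $i$ exactly when $R^{j,i}_q=1$. The guesses are right independently, with probability $1/2+\eta\alpha^j_q$, where
$$\eta=2^{-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{4\sqrt\ell}.$$
The mean of $X$ differs from $k/2$ by at least $100\sqrt\ell$. With probability at least $0.96$, $X$ is within $50\sqrt\ell$ of its mean. Also $10\varepsilon k<50\sqrt\ell$. So Bob succeeds with probability above $0.6$, and the sketch has $\Omega(m\ell)$ bits. $\Box$

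### 5.2 Proof of part (b)

Here the information lies in the sizes at which the resemblance drops. Let $q=\Theta(\log n)$ be a power of two with $100q\,2^{23q}<n$, and put $k=20q$. Let $Z$ be a de Bruijn word of length $2^k+k-1$, which contains each string of $k$ bits exactly once.

Alice reads $q\log q$ bits as numbers $\nu_1,\dots,\nu_q\in[0,q)$, most significant bit first, and sets $\nu_0=0$. Let $T_i=8^i(k+20\nu_i)$. She obtains $C_i$ from $Z$ by inserting $T_i-1$ filler tokens after every bit, using three tokens private to $i$. Her document is $A=C_0C_1\cdots C_q$, which has length less than $n$.

A window of $C_i$ is determined by its offset modulo $T_i$ and the bits it contains. Hence
$$d_w(C_i)\le T_i2^{\lceil w/T_i\rceil}. \tag{9}$$
If $w\ge kT_i$, all windows of $C_i$ are distinct. Hence
$$d_w(C_i)\ge T_i2^{k-1}\qquad\text{for }kT_i\le w\le T_i2^{k-1}. \tag{10}$$

Bob knows $\nu_0,\dots,\nu_{j-1}$ and some leading bits of $\nu_j$. To find the next bit he must decide whether $\nu_j\le\nu$, for a known $\nu\in[0,q)$. He takes
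$$B=C_0\cdots C_{j-1},\qquad w=8^jk(k+20\nu).$$
Put $Y=8^jk2^k$. Then $Y/16\le d_w(B)\le4Y/7$, by (10) for $C_{j-1}$ and by the length of $B$.

For $i>j$ we have $w/T_i\le5q$, so (9) gives $d_w(C_i)\le2^{1-12q}Y$. At most $qw=o(Y)$ windows cross a boundary between components. Since $B$ is a prefix of $A$,
$$r_w(A,B)=\frac{d_w(B)}{d_w(B)+d_w(C_j)+o(Y)}.$$

If $\nu_j\le\nu$, then (10) gives $d_w(C_j)\ge Y/2$, so $r_w\le8/15$. If $\nu_j>\nu$, then $w/T_j\le k-10$, and (9) gives $d_w(C_j)\le Y/512$. So $r_w\ge16/17$ for large $n$. The two bounds differ by more than $2/5$. Hence the sketch has $\Omega(q\log q)$ bits. $\Box$

### 5.3 Proof of part (c)

Encode $m=\Theta(\sqrt n)$ bits as follows. If bit $i$ is 0, write the two pieces $\mathtt a\,\mathtt x^i\,\mathtt c$ and $\mathtt b\,\mathtt x^i\,\mathtt d$. If it is 1, write $\mathtt a\,\mathtt x^i\,\mathtt d$ and $\mathtt b\,\mathtt x^i\,\mathtt c$. Surround every piece with $m+2$ filler tokens on each side. For $w\le i+1$ no window contains both ends of a piece of bit $i$, so this bit does not affect the bag of shingles.

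To find bit $i$, Bob encodes the earlier bits followed by zeros, and takes $w=i+2$. If bit $i$ is 0, the two bags are equal. Otherwise $\mathtt a\,\mathtt x^i\,\mathtt c$ occurs only in his document. $\Box$

## 6 Implementation issues

### 6.1 Choosing the hash functions

The proofs use only pairwise independence within one copy of the sketch. Suppose that tokens have $O(\log n)$ bits. We first replace each substring by its length and a Karp–Rabin fingerprint [10] of $O(\log n)$ bits. With probability $0.99$ this is injective on the substrings of the two documents, and the extra failure probability is absorbed by the constants above. We then apply pairwise independent hash functions to these fingerprints and their labels. One copy needs $O(\log n+\log M)$ shared random bits.

### 6.2 Computing the sketch

Under the same assumption, the sketch of Theorem 1 can be computed in time $nM^{O(1)}$. A suffix tree with occurrence counts gives all the numbers $d_v$ and $b_v$. Prefix sums of $\mu_v$ then give the epochs. To keep the arithmetic short we may round each $\mu_v$ up to a power of two, which changes only constants.

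There are $M^{O(1)}$ triples $(x,t,T)$ to consider. For each, the children and the safe elements are found by grouping equal substrings of $O(1)$ lengths and scanning the document, in time $n(\log n)^{O(1)}$. The core is found by testing each candidate period with longest common extension queries from the middle of the document.

The construction assumes random access to the document. We have not tried to optimize the constants or the exponent 8 in Theorem 1. By Theorem 3(b), the extra factor cannot be removed entirely in the set version.

## 7 Acknowledgments

The definitions and the idea of coordinated sampling of shingles are taken from Broder [4]. The proof of (3) adapts the argument of Kempa and Kociumaka [11] for irreducible LCP values. Estimating a quantity by a sum of cheaper differences is the idea of multilevel Monte Carlo [6] and of the difference estimators of Woodruff and Zhou [17]. The structure of long documents in Section 4.4 is a finite form of the theorem of Morse and Hedlund [15]. Combining augmented indexing with the reduction of [8] follows Kane, Nelson and Woodruff [9].
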